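\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\STHGP}{\mathrm{STHGP}}
\newcommand{\STGP}{\mathrm{STGP}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}

\begin{document}
\title{Strength of Subtour Inequalities: Exact Slack Distribution, Rankings and the Weakest Subtour}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strength of Subtour Inequalities}
\institute{}
\maketitle

\begin{quotation}
\noindent The purpose of computing is insight, not numbers.\\
\hspace*{\fill}Richard W. Hamming (1915--1998)
\end{quotation}

\begin{abstract}
Warme computed two strength indicators, extreme point ratio (EPR) and centroid distance (CD), for the subtour inequalities of the spanning tree in hypergraph polytope $\STHGP(n)$. EPR is the probability that a random tree has zero slack, and CD is a normalized mean slack. We determine the entire distribution of the slack, for every prescribed list of edge sizes. It is an explicit mixture of binomial distributions.

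This reduces Warme's triple sum for EPR to one mixed Poisson moment, and lets us prove rankings that had only been observed numerically. EPR is strictly log-convex in the subtour size. For $n\ge7$, a subtour of size $l$ has larger EPR than one of size $k<l$ whenever $k+l\ge n$. For $n\ge10$ the non-strict comparison survives every restriction on edge sizes. Both thresholds are sharp.

We also settle two problems left open by Warme. The weakest subtour has size $0.3407\ldots n+O(1)$ under EPR and $0.4332\ldots n+O(1)$ under CD, and we locate each to within $1/2+O(1/n)$. For the traveling salesman polytope we give EPR of every comb inequality in closed form.

\keywords{Integer programming \and Hypertree \and Subtour inequality \and Comb inequality \and Extreme point ratio \and Centroid distance}

\smallskip\noindent
{\bf Mathematics Subject Classification (2020):} 90C27, 90C57, 05A15, 05A16
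\end{abstract}

\section{Introduction}

A separation algorithm can often choose among many violated facet-defining inequalities, and needs some basis for preferring one to another. Proposed measures of strength include:
\begin{enumerate}
\item the largest possible gain over a relaxation (Goemans~\cite{Goemans});
\item the depth of the cut (Poirrier and Yu~\cite{PY});
\item the dimension of the induced face (Walter~\cite{Walter});
\item the number of incident extreme points (Naddef and Rinaldi~\cite{NR}).
\end{enumerate}
Warme~\cite{Warme} normalizes the last of these to obtain the extreme point ratio (EPR), and studies it alongside the centroid distance (CD). His central theorems evaluate both indicators for the subtours of the spanning tree in hypergraph polytope, over which the GeoSteiner code optimizes.

His formula for EPR is a triple sum of Stirling numbers and Poisson moments. Plots of it for $n\le1000$ suggest that strength first falls and then rises with the subtour size $k$, that size $n-k$ beats size $k<n/2$, and that the weakest size is near $0.35n$. These observations drive his algorithmic recommendations, but are not proved. Locating the weakest subtour is posed as an open problem in~\cite[Section~10.3]{Warme}. EPR of 3-toothed combs is also listed as open there, an earlier formula having been retracted. We know of no later progress on these questions.

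The closest enumerative work is that of Bacher~\cite{Bacher}, who refines Husimi's count of hypertrees~\cite{Husimi} by edge sizes and vertex degrees. We use the same passage from a rooted hypertree to a set partition. Degrees determine the slack of a subtour of size $n-1$, but not of a general subtour. We also borrow Stam's urn model for random partitions~\cite{Stam}.

Our contributions are these:
\begin{itemize}
\item The exact distribution of subtour slack, for arbitrary edge sizes (Theorem~\ref{th:slack}). Warme's subtour formulae, for both graphs and hypergraphs, concern the atom at zero and the mean in two special cases.
\item A one-term formula for EPR of $\STHGP(n)$ subtours (Theorem~\ref{th:poisson}).
\item A sharp comparison of large and small subtours (Theorem~\ref{th:rank}).
\item Strict log-convexity of EPR for every $n$ (Theorem~\ref{th:convex}).
\item The position of the weakest subtour for each indicator (Theorem~\ref{th:weak}).
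\item EPR of combs with any odd number of teeth (Theorem~\ref{th:comb}).
\end{itemize}

Sections~\ref{sec:not} and~\ref{sec:ind} fix notation and recall the indicators. Section~\ref{sec:sum} summarizes the results. Section~\ref{sec:sthgp} treats spanning trees and Section~\ref{sec:tsp} treats combs. Section~\ref{sec:val} gives independent checks, Section~\ref{sec:fut} lists remaining questions, and Section~\ref{sec:con} has closing remarks.

\section{Notation and Definitions}\label{sec:not}

{\bf Basic Notation:} We write $[n]=\{1,\dots,n\}$ and $m^{\overline j}=m(m+1)\cdots(m+j-1)$, with $m^{\overline 0}=1$. Logarithms are natural. The constant $\Omega=0.56714\ldots$ solves $\Omega e^\Omega=1$.

\medskip\noindent
{\bf Trees and Polytopes:} An {\em edge} is a subset of $[n]$ with at least two elements. A set $T$ of edges is a {\em spanning tree} if the bipartite incidence graph between $[n]$ and $T$ is a tree. It is {\em ordinary} if all its edges have size~2. The incidence vectors of the spanning trees are the extreme points of $\STHGP(n)$. Those of the ordinary trees give $\STGP(n)$, and those of the tours (Hamiltonian cycles) of $K_n$ give $\TSP(n)$.

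\medskip\noindent
{\bf Subtours:} Let $S\subset[n]$ have size $k$. The {\em slack} of $T$ at $S$ is
\[
s(T)=k-1-\sum_{e\in T}\max(|e\cap S|-1,0).
\]
For $2\le k\le n-1$ the subtour inequality says that the slack is non-negative. We also allow $k=1$, where $s=0$.

\medskip\noindent
{\bf Random Trees:} A distribution on spanning trees is {\em size-determined} if the probability of a tree depends only on its multiset of edge sizes. Examples are the uniform distributions on all trees, on ordinary trees, on trees whose edge sizes are bounded by a constant, and on trees with one given list of edge sizes.

Given such a random tree $T$, choose a partition $\Pi$ of $[n-1]$ uniformly among those with block sizes $(|e|-1)_{e\in T}$. We define $A_k$ to be the number of blocks of $\Pi$ that meet $[k]$.

\medskip\noindent
{\bf Poisson Moments:} $X_\lambda$ is a Poisson variable with mean $\lambda$. Its moments are $E[X_\lambda^j]=\sum_i{j\brace i}\lambda^i$, where ${j\brace i}$ is a Stirling number of the second kind.

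\section{Strength Indicators}\label{sec:ind}

\subsection{Extreme Point Ratio}
EPR of an inequality is the fraction of extreme points satisfying it with equality. Larger values indicate more strength. For a size-determined distribution we write $r(k)=P(s=0)$. For the uniform distribution on the extreme points of $\STHGP(n)$ or $\STGP(n)$, this is EPR of a $k$-vertex subtour.

\subsection{Centroid Distance}
The centroid is the average of the extreme points. By CD we always mean Warme's weak version $d_w$, the distance from the centroid to the hyperplane of the inequality, measured inside the affine hull. Smaller values indicate more strength.

The affine hull of $\STHGP(n)$ is $\vc\cdot x=n-1$, where $\vc_e=|e|-1$~\cite{Thesis}. Let $\va_e=\max(|e\cap S|-1,0)$, and let $\hat\va$ be the component of $\va$ orthogonal to $\vc$. Slack is an affine function of the incidence vector, so
\begin{equation}\label{eq:cd}
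d_w(n,k)=E[s]\,/\,\|\hat\va\|.
\end{equation}

\section{Summary of Results}\label{sec:sum}

Table~\ref{tab:sum} collects the results on subtours. Its first row is the main theorem, from which the others are derived.

\begin{table}[ht]\centering
\caption{Subtours of size $k$. Here $Y,Z$ are independent Poisson variables with means $k$ and $n-k$.}\label{tab:sum}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|}\hline
Trees & Quantity & Result\\\hline
Size-determined & Slack & $\mathrm{Binomial}(A_k-1,\,1-k/n)$\\
Size-determined, $n\ge10$ & Ranking & $r(k)\le r(l)$ if $k<l$, $k+l\ge n$\\\hline
$\STHGP(n)$ & EPR & $n\,E[Y^k(Y+Z)^{n-k-1}]\,/\,(k\,E[X_n^{n-1}])$\\
$\STHGP(n)$, $n\ge7$ & Ranking & $r(k)<r(l)$ if $k<l$, $k+l\ge n$\\
$\STHGP(n)$ & Shape & $r(k)^2<r(k-1)\,r(k+1)$\\
$\STHGP(n)$ & Weakest, EPR & $k\approx0.34078\,n+1.09$\\
$\STHGP(n)$ & Weakest, CD & $k\approx0.43322\,n+1.21$\\\hline
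\end{tabular}
\end{table}

For a 3-toothed comb of $\TSP(n)$, let tooth $i$ have $b_i$ vertices inside the handle and $t_i$ outside. Let $h$ and $o$ count the remaining vertices inside and outside the handle. Then EPR is
\[
\frac{2\,h!\,o!\prod_i b_i!\,t_i!}{(n-1)!}
\Big[9(h+1)(o+1)+(h+1)\sum_i(b_i-1)+(o+1)\sum_i(t_i-1)\Big].
\]

\section{Spanning Tree in Hypergraph Polytope: $\STHGP(n)$}\label{sec:sthgp}

Throughout this section $p=k/n$.

\subsection{Distribution of Subtour Slack}

\begin{theorem}\label{th:slack}
For every size-determined distribution and $1\le k\le n-1$,
\[
E[w^{s}]=E\big[(p+(1-p)w)^{A_k-1}\big].
\]
In particular,
\begin{equation}\label{eq:both}
r(k)=E[p^{A_k-1}],\qquad E[s]=(1-p)(E[A_k]-1).
\end{equation}
\end{theorem}

We need the directed matrix-tree theorem.

\begin{lemma}[Tutte~\cite{Tutte}]\label{lem:tutte}
Let weights $W_{ii'}$ be given for $1\le i\le j$ and $0\le i'\le j$. Let $W=(W_{ii'})_{i,i'\ge1}$, and let $D$ be diagonal with $D_{ii}=\sum_{i'\ge0}W_{ii'}$. Then $\det(D-W)$ is the sum of $\prod_iW_{i\phi(i)}$ over the maps $\phi:[j]\to\{0,\dots,j\}$ whose iterates take every $i$ to $0$.
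\end{lemma}

\begin{proof}[of Theorem~\ref{th:slack}]
By symmetry take $S=[k]$, and root each tree at $n\notin S$. As in~\cite{Bacher}, split each edge into its {\em parent}, the vertex nearest the root, and its {\em block}, the remaining vertices. The blocks partition $[n-1]$. Conversely, fix a partition $\pi$ of $[n-1]$ and choose a parent in $[n]$ for each block. This describes a tree exactly when repeatedly passing from a block to the block containing its parent always leads to the root.

Suppose $\pi$ has $j$ blocks. Call a block {\em active} if it meets $S$. Let there be $A$ active blocks, containing $L$ vertices in all. In the sum defining $s$, the edge of an inactive block contributes $0$. The edge of an active block $B$ contributes $|B\cap S|$ if its parent is in $S$, and $|B\cap S|-1$ otherwise. Hence $s+1$ is the number of active blocks with parent outside $S$.

Give weight $w>0$ to each choice of a parent outside $S$ by an active block, and weight $1$ to all other choices. Apply Lemma~\ref{lem:tutte} with the blocks as nodes and the root as node $0$, where $W_{BB'}$ is the total weight of the choices for $B$ that lie in $B'$. The diagonal entries of $D$ are $\gamma=k+(n-k)w$ for active blocks and $n$ for inactive blocks.

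Rows of $W$ of the same type are equal. So $W=UR$, where $U$ is the $j\times2$ indicator matrix of the two types and $R$ holds the two possible rows. Summing each row over the active and over the inactive columns gives
\[
RU=\begin{pmatrix}k+(L-k)w&\ (n-1-L)w\\ L&n-1-L\end{pmatrix}.
\]
We have $\det(I_j-D^{-1}UR)=\det(I_2-RD^{-1}U)$ and $D^{-1}U=U\,\mathrm{diag}(\gamma,n)^{-1}$. Therefore
\begin{align*}
\sum_{T\text{ with partition }\pi}w^{s(T)+1}
&=\frac{\gamma^An^{j-A}}{\gamma n}
\det\begin{pmatrix}(n-L)w&\ -(n-1-L)w\\-L&L+1\end{pmatrix}\\
&=w\,\gamma^{A-1}n^{j-A},
\end{align*}
because the last determinant is $nw$. The calculation remains valid if there are no inactive blocks.

At $w=1$ we recover Bacher's count of $n^{j-1}$ trees with partition $\pi$. Thus, given the edge sizes, the partition of the random tree is uniform, and it has the law of $\Pi$. Given that partition the tree is uniform, and the conditional mean of $w^s$ is $(\gamma/n)^{A-1}$. \qed
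\end{proof}

\begin{remark}
For ordinary trees $A_k=k$. The theorem is then a familiar consequence of the matrix-tree theorem, and gives Warme's value $r(k)=p^{k-1}$ for $\STGP(n)$. Since $A_k\le k$ always, no size-determined distribution has a smaller $r(k)$.
\end{remark}

\subsection{EPR as a Single Poisson Moment}

For the uniform distribution on all trees, $P(\Pi=\pi)$ is proportional to $n^{|\pi|}$. We generate this law by a weighted form of Stam's urn model~\cite{Stam}. Choose $M\ge1$ with
\begin{equation}\label{eq:urn}
P(M=m)=\frac{e^{-n}n^m}{m!}\cdot\frac{m^{n-1}}{E[X_n^{n-1}]},
\end{equation}
and throw balls $1,\dots,n-1$ independently and uniformly into $M$ urns. Given $M=m$, a particular partition with $j$ blocks has probability $m(m-1)\cdots(m-j+1)/m^{n-1}$. The $j$-th factorial moment of $X_n$ is $n^j$, so the unconditional probability is $n^j/E[X_n^{n-1}]$, as required. Now $A_k$ is the number of urns occupied by the first $k$ balls. Summing over partitions also recovers the known total of $E[X_n^{n-1}]/n$ trees.

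\begin{theorem}\label{th:poisson}
Let $1\le k\le n-1$, and let $Y,Z$ be independent Poisson variables with means $k$ and $n-k$. The number of extreme points of $\STHGP(n)$ incident to a $k$-vertex subtour is
\begin{align}
f(n,k)&=\frac1k\,E\big[Y^k(Y+Z)^{n-k-1}\big]\label{eq:f}\\
&=\frac1k\sum_{i=0}^{n-k-1}\binom{n-k-1}{i}E[X_k^{n-1-i}]\,E[X_{n-k}^{i}],\nonumber
\end{align}
and $r(k)=n\,f(n,k)/E[X_n^{n-1}]$.
\end{theorem}

\begin{proof}
Mark each urn independently with probability $p$, and let $M'$ be the number marked. The probability that the first $k$ balls all land in marked urns equals both $E[p^{A_k}]$ and $E[(M'/M)^k]$. By Poisson splitting and~\eqref{eq:urn}, the law of $(M',M-M')$ is that of $(Y,Z)$ reweighted by $(Y+Z)^{n-1}/E[X_n^{n-1}]$. Hence~\eqref{eq:both} gives
\[
p\,r(k)=E[Y^k(Y+Z)^{n-k-1}]\,/\,E[X_n^{n-1}].
\]
Multiply $r(k)$ by the number of trees. \qed
\end{proof}

\subsection{Large Subtours are Stronger than Small Subtours}

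\begin{theorem}\label{th:rank}
Let $2\le k<l\le n-1$.
\begin{enumerate}
\item[(a)] For $n\ge10$, the inequality $r(k)\le r(l)$ holds for every size-determined distribution if and only if $k+l\ge n$.
\item[(b)] For $\STHGP(n)$ with $n\ge7$, we have $r(k)<r(l)$ whenever $k+l\ge n$.
\end{enumerate}
Statement (a) fails for $n=9$, and (b) fails for $n=6$.
\end{theorem}

In particular, for $n\ge7$ EPR ranks size $n-1$ first and size $n-2$ second among the subtours of $\STHGP(n)$.

Call a pair $(k,l)$ as above a {\em reflection} if $l=n-k$, and a {\em step} if $l=k+1$ and $k\ge n/2$. Put $q=l/n$. The first lemma reduces both comparisons to the case of ordinary trees, and the second handles that case.

\begin{lemma}\label{lem:hook}
Let $(k,l)$ be a reflection or a step. Fix a partition of $[l]$ into $b+1$ blocks, where $0\le b\le l-2$. Let $A$ be the number of blocks met by a uniformly random $k$-subset $K$ of $[l]$. Then $E[p^{A-1}]\le q^b$.
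\end{lemma}

\begin{proof}
Suppose two blocks have sizes $u,v\ge2$. Condition on the part of $K$ outside them, leaving $i$ elements of $K$ in their union. If $i\ge1$, the probability that just one of the two is met is $\big(\binom ui+\binom vi\big)/\binom{u+v}i$. Since $\binom ui$ is convex in the integer $u\ge0$, changing the sizes to $1$ and $u+v-1$ cannot decrease $E[p^{A-1}]$.

We may therefore assume that the blocks are $\{1\},\dots,\{b\}$ and $C=\{b+1,\dots,l\}$. Let $c=l-b$, $G=|K\cap C|$ and $\chi(g)=p^{k-\max(g,1)}$. The quantity to be bounded is $\varphi(b)=E[\chi(G)]$.

For a step, $K$ omits one element. As $c\ge2$, a block is missed only if that element is in $[b]$. Using $n-k\le l$,
\[
\varphi(b)=p^b\Big(1+\frac bl\cdot\frac{n-k}k\Big)\le p^b\Big(1+\frac bk\Big)\le p^b\Big(1+\frac1k\Big)^b=q^b.
\]

For a reflection, note that $\varphi(0)=1$. It suffices to prove $\varphi(b+1)\le q\,\varphi(b)$ when $c\ge3$. Splitting the element $b+1$ off from $C$ raises $A$ by one exactly when $b+1\in K$ and $G\ge2$. Given $G$, the first event has probability $G/c$. Since $1-p=l/n$,
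\begin{equation}\label{eq:diff}
\varphi(b)-\varphi(b+1)=\frac l{nc}\Big(E[G\chi(G)]-\chi(1)P(G=1)\Big).
\end{equation}
The probabilities $P(G=g)=\binom cg\binom b{k-g}/\binom lk$ satisfy
\[
(g+1)(b-k+g+1)\,P(G=g+1)=(c-g)(k-g)\,P(G=g).
\]
Also $g(b-k+g)-(c-g)(k-g)=lg-ck$. Together these give the Stein identity of the hypergeometric distribution,
\[
E[(lG-ck)\chi(G)]=E\big[(c-G)(k-G)(\chi(G+1)-\chi(G))\big].
\]
Every term on the right is non-negative. The term $G=1$ is
\[
(c-1)(k-1)\,\frac lk\,\chi(1)P(G=1)\ \ge\ l\,\chi(1)P(G=1),
\]
because $c\ge3$ and $k\ge2$. So the right side of~\eqref{eq:diff} is at least $(k/n)\varphi(b)=(1-q)\varphi(b)$. \qed
\end{proof}

\begin{lemma}\label{lem:graph}
Let $n\ge7$ and let $(k,l)$ be a reflection or a step. Then $p^{k-1}<q^{l-1}$, unless $k=2$ and $n\le9$.
\end{lemma}

\begin{proof}
Let $g(x)=(x-1)\log(x/n)$. For $x\ge n/2$ we have $g'(x)\ge1-\log2-2/n>0$, which settles steps.

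Since $g''(x)=1/x+1/x^2$ decreases, $\Delta(x)=g(n-x)-g(x)$ is concave on $[2,n/2]$, and $\Delta(n/2)=0$. So it suffices to show $\Delta(2)>0$ for $n\ge10$, and $\Delta(3)>0$ for $n=7,8,9$. In the last three cases $e^{\Delta(3)}$ is $64/63$, $625/576$ and $32/27$. Finally,
\[
\Delta(2)=(n-3)\log(1-2/n)+\log(n/2)
\]
is positive at $n=10$, as $0.8^7>0.2$. By $\log(1-2/n)\ge-2/(n-2)$, its derivative in $n$ is at least $(n-8)/(n(n-2))$, which is positive for $n\ge10$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:rank}]
If $k+l\ge n$, one can pass from $k$ to $l$ by at most one reflection followed by steps. So let $(k,l)$ be a reflection or a step. Condition on the block sizes of $\Pi$ restricted to $[l]$. The law of $\Pi$ is invariant under relabeling, so $A_k$ is then distributed as the number of blocks met by a random $k$-subset of $[l]$.

If $A_l<l$, Lemma~\ref{lem:hook} bounds the conditional mean of $p^{A_k-1}$ by $q^{A_l-1}$. If $A_l=l$, then $A_k=k$. By~\eqref{eq:both},
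\[
r(l)-r(k)\ \ge\ P(A_l=l)\,\big(q^{l-1}-p^{k-1}\big).
\]
Lemma~\ref{lem:graph} now gives sufficiency in (a). For $\STHGP(n)$ we have $P(A_l=l)>0$, so it also gives (b), apart from the reflections $(2,n-2)$ with $n\le9$. For those, \eqref{eq:f} yields
\[
\begin{array}{c|rrrr}
n&6&7&8&9\\\hline
f(n,2)&\ 1799&\ 27900&\ 530793&\ 11994267\\
f(n,n-2)&1735&28183&567573&13625048
\end{array}
\]
This completes (b) and shows its failure at $n=6$.

For necessity in (a), take the trees with just two edges, of sizes $2$ and $n-1$. For $k\ge2$ we have $A_k=2$ with probability $k/(n-1)$, and $A_k=1$ otherwise. Thus $r(k)=1-k(n-k)/(n(n-1))$, which exceeds $r(l)$ when $k+l<n$. Ordinary trees refute (a) at $n=9$, since $2/9>(7/9)^6$. \qed
\end{proof}

\subsection{Log-Convexity of EPR}

For the rest of this section the distribution is uniform on all spanning trees.

\begin{theorem}\label{th:convex}
For $\STHGP(n)$ and $2\le k\le n-2$,
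\[
r(k-1)\,r(k+1)\ \ge\ \Big(1+\frac{k+2}{k^3}\Big)\,r(k)^2.
\]
Hence EPR decreases strictly to a minimum, attained at one size or two adjacent sizes, and increases strictly thereafter.
\end{theorem}

\begin{proof}
Work in the urn model. Put $p_\pm=(k\pm1)/n$, $a=A_{k-1}$ and $\xi=A_k-a\in\{0,1\}$. Let $E'$ denote expectation given $M$ and the first $k-1$ balls.

Mark the $a$ occupied urns, and mark each other urn independently with probability $p_+$. Let $Q$ be the fraction of urns that are marked. Computing in two ways the probability that the next one or two balls land in marked urns gives
\[
E'[p_+^{A_{k+1}-a}]=E'[Q^2]\ \ge\ (E'[Q])^2=(E'[p_+^{\xi}])^2.
\]
By~\eqref{eq:both}, the Cauchy--Schwarz inequality and $a\le k-1$,
\begin{align}
\sqrt{r(k-1)\,r(k+1)}&\ge E\big[(p_-p_+)^{(a-1)/2}\,p_+^{\xi}\big]\nonumber\\
&\ge(1-k^{-2})^{(k-2)/2}\,E\big[p^{A_k-1}(1+\xi/k)\big].\label{eq:cs}
\end{align}

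We claim that $E[p^{A_k-1}\xi]\ge r(k)/2$. Give each partition $\pi$ the weight $n^{|\pi|}p^{A_k-1}$. If $\xi=0$, then $k$ shares its block with a smaller element. Making $k$ a singleton produces a partition with $\xi=1$ and multiplies the weight by $np=k$. Each partition arises in this way at most $k-1$ times. So the partitions with $\xi=1$ carry at least half of the weight, which proves the claim.

Squaring~\eqref{eq:cs}, we obtain
\begin{align*}
\frac{r(k-1)\,r(k+1)}{r(k)^2}&\ge(1-k^{-2})^{k-2}\Big(1+\frac1{2k}\Big)^2\\
&\ge\Big(1-\frac{k-2}{k^2}\Big)\Big(1+\frac1k\Big)=1+\frac{k+2}{k^3}.\tag*{\qed}
\end{align*}
\end{proof}

\subsection{The Weakest Subtour}

We first define the constants for EPR. For $0<\sigma<\Omega$, define $\tau\in(0,1)$ and $p\in(0,1)$ by
\begin{equation}\label{eq:param}
\tau e^{\tau}=e^{-\sigma},\qquad \frac p{1-p}=\tau\Big(\frac1\sigma-e^\sigma\Big).
\end{equation}
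Both factors on the far right are positive and have negative derivative in $\sigma$. So $p$ decreases from $1$ to $0$, and $\sigma,\tau$ are smooth functions of $p$. Put
\begin{align*}
\Psi(p)&=1/\tau-e^\sigma+\log(1-\sigma e^\sigma),\\
\psi(p)&=\log\frac{\sigma}{p(1-p)}-\frac12\log\big(1+\sigma+\tau+\tau\sigma^2e^\sigma\big).
\end{align*}
For CD, write $\rho=\Omega p$ and put
\begin{align*}
u_0(p)&=\frac{1-e^{-\rho}}\Omega,\qquad\qquad
\Lambda(p)=\frac12\log\frac{1-p}p+\log u_0(p),\\
u_1(p)&=-1+\frac{\rho e^{-\rho}}2-\frac{(2+\Omega)\big(1-(1+\rho)e^{-\rho}\big)}{2(1+\Omega)^2}-\frac{\rho^2e^{-\rho}}{2(1+\Omega)}.
\end{align*}

\begin{theorem}\label{th:weak}
The functions $\Psi$ and $\Lambda'$ each have a unique zero in $(0,1)$, denoted $\theta_E$ and $\theta_C$, and these zeros are simple. Let
\[
\beta_E=-\frac{\psi'(\theta_E)}{\Psi'(\theta_E)},\qquad
\beta_C=-\frac{(u_1/u_0)'(\theta_C)}{\Lambda''(\theta_C)}.
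\]
Among the subtour sizes of $\STHGP(n)$, let $k_E$ minimize EPR and let $k_C$ maximize CD. Then
\[
|k_E-\theta_En-\beta_E|\le\tfrac12+O(1/n),\qquad
|k_C-\theta_Cn-\beta_C|\le\tfrac12+O(1/n).
\]
\end{theorem}

Thus each weakest size is the integer nearest to $\theta n+\beta$, unless that number is within $O(1/n)$ of a half-integer. Numerically, $\theta_E\approx0.34078$ (at $\sigma\approx0.37948$), $\beta_E\approx1.09$, $\theta_C\approx0.43322$ and $\beta_C\approx1.21$.

The proof uses two lemmas. The first is the standard Laplace method.

\begin{lemma}[Laplace's method]\label{lem:laplace}
Let $g(p,y)$ and $H(p,y)$ be smooth for $p\in(0,1)$ and $y\in(0,\infty)^d$. Suppose that $H(p,\cdot)$ has negative definite Hessian $H''$ and a critical point $y_p$. Let $p$ range over a compact set, and fix a small $\delta>0$. Then, uniformly in $p$ and to every order,
\[
\sum_{\substack{y\in n^{-1}\mathbb Z^d\\ \|y-y_p\|\le\delta}}g\,e^{nH}\ \sim\
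\frac{(2\pi n)^{d/2}e^{nH}}{\sqrt{\det(-H'')}}\Big(g+\frac{c_1(p)}n+\frac{c_2(p)}{n^2}+\cdots\Big),
\]
where the right side is evaluated at $y_p$ and the $c_i$ are smooth. If $d=1$, $g>0$ and $v=-1/H''$, then the mean of a smooth function $F$ under these weights is
\begin{equation}\label{eq:mean}
F+\frac1n\Big[\Big(v\,\frac{g'}g+\frac{v^2H'''}2\Big)F'+\frac v2F''\Big]+O(n^{-2}),
\end{equation}
again evaluated at $y_p$.
\end{lemma}

For integrals this follows by Taylor expansion at $y_p$; see~\cite[Chapter~4]{deBruijn}. After inserting a smooth cutoff, Poisson summation replaces the sum by $n^d$ times the integral, with error $O(n^{-J}e^{nH(p,y_p)})$ for every $J$.

\begin{lemma}\label{lem:locate}
Let $F_0,F_1,F_2$ be smooth near $\theta$, with $F_0'(\theta)=0<F_0''(\theta)$. Suppose that, uniformly for $p=k/n$ near $\theta$,
\[
L_n(k)=C_n+F_0(p)+F_1(p)/n+F_2(p)/n^2+O(n^{-3}).
\]
If $k_n$ minimizes $L_n$ and $k_n/n\to\theta$, then
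\[
|k_n-\theta n+F_1'(\theta)/F_0''(\theta)|\le\tfrac12+O(1/n).
\]
\end{lemma}

\begin{proof}
Put $D_n=F_0'+F_1'/n$. Expansion about the midpoint gives
\[
n\big(L_n(k+1)-L_n(k)\big)=D_n\big((k+\tfrac12)/n\big)+O(n^{-2}).
\]
Near $\theta$ and for large $n$, the function $D_n$ has slope at least $F_0''(\theta)/2$. It vanishes at $\theta-F_1'(\theta)/(nF_0''(\theta))+O(n^{-2})$. The difference above is non-positive at $k_n-1$ and non-negative at $k_n$. So this zero is within $O(n^{-2})$ of the interval with endpoints $(k_n\pm\frac12)/n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:weak} for EPR]
Write the expectation in~\eqref{eq:f} as a sum over $Y=ny$ and $Z=nz$. Put $x=y+z$ and
\[
H(p,y,z)=x-1-y\log\frac yp-z\log\frac z{1-p}+p\log y+(1-p)\log x.
\]
By Stirling's series, the summand is
\[
\frac{n^{n-1}e^{nH}}{2\pi n\,x\sqrt{yz}}\Big(1-\frac{1/y+1/z}{12n}+\cdots\Big)
\]
uniformly on compact sets of positive $y,z$. The Hessian of $H$ in $(y,z)$ is negative definite:
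\[
-H''=\begin{pmatrix}1/y+p/y^2&0\\0&1/z\end{pmatrix}+\frac{1-p}{x^2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
By~\eqref{eq:param} the gradient vanishes at
\[
y=p/\tau,\qquad z=(1-p)e^\sigma,\qquad x=(1-p)/\sigma.
\]
At this point $yz\det(-H'')=1+\sigma+\tau+\tau\sigma^2e^\sigma$. Let $\Phi(p)$ be the value of $H$ there.

Summands with $y=0$ vanish. Since $i!\ge(i/e)^i$, every other summand is at most $n^ne^{nH}$. Outside a fixed ball about the critical point, concavity makes $\Phi-H$ at least a constant multiple of the distance to that point. These terms are therefore exponentially negligible. Lemma~\ref{lem:laplace} gives, uniformly for $p$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:asym}
\log f(n,k)=(n-2)\log n+n\Phi(p)+\psi(p)+\frac{\psi_1(p)}n+O(n^{-2})
\end{equation}
with $\psi_1$ smooth.

As the gradient in $(y,z)$ vanishes at the critical point,
\[
\Phi'(p)=\frac{\partial H}{\partial p}=\frac yp-\frac z{1-p}+\log\frac yx=\Psi(p).
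\]
From $d\tau/d\sigma=-\tau/(1+\tau)$ we get
\[
\frac{d\Psi}{d\sigma}=e^\sigma\Big(\frac{e^\tau}{1+\tau}-1-\frac{1+\sigma}{1-\sigma e^\sigma}\Big)<0,
\]
because $e^\tau/(1+\tau)<2$ for $0<\tau<1$. Hence $\Phi''=\Psi'>0$. Moreover $\Psi\to1/\Omega-1>0$ as $\sigma\to0$, and $\Psi\to-\infty$ as $\sigma\to\Omega$. So $\theta_E$ exists, and is unique and simple.

Fix a small $\epsilon>0$. For large $n$, \eqref{eq:asym} shows that $f(n,k)$ is larger at both of $\lfloor(\theta_E\pm\epsilon)n\rfloor$ than at $\lfloor\theta_En\rfloor$. By Theorem~\ref{th:convex}, $k_E$ lies between the first two points. Thus $k_E/n\to\theta_E$, and Lemma~\ref{lem:locate} applies to $L_n=n^{-1}\log f(n,\cdot)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:weak} for CD]
We estimate the two parts of~\eqref{eq:cd}. Summing over edges as in~\cite[Section~6.6]{Warme},
\begin{align*}
\va\cdot\va&=2^{n-2}\big((k-2)^2+k\big)-2^{n-k},\\
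\va\cdot\vc&=2^{n-2}\big((k-2)(n-2)+k\big)+(n-k-2)2^{n-k-1},\\
\vc\cdot\vc&=2^{n-2}\big((n-2)^2+n\big)-1.
\end{align*}
Substituting into $\|\hat\va\|^2=\va\cdot\va-(\va\cdot\vc)^2/(\vc\cdot\vc)$ gives
\begin{equation}\label{eq:norm}
\|\hat\va\|^2=2^{n-2}\,\frac{(n-k)(k(n-3)+4)}{n^2-3n+4}\,\big(1+O(n^32^{-k})\big).
\end{equation}
For small $k$ we use a cruder bound. Take distinct $i,i'\in S$ and $j\notin S$. There are $2^{n-3}$ sets $B$ containing $i'$ but neither $i$ nor $j$. For each, the coordinates of $\hat\va$ at $B\cup\{i\}$ and $B\cup\{j\}$ differ by $1$. Hence $\|\hat\va\|^2\ge2^{n-4}$, and
\begin{equation}\label{eq:crude}
d_w(n,k)\le k\,2^{2-n/2}.
\end{equation}

Next we estimate $E[A_k]$. By Stirling's series, the probability~\eqref{eq:urn} at $M=nx$ is proportional to
\[
x^{-3/2}e^{nH(x)}\Big(1-\frac1{12nx}+\cdots\Big),\qquad H(x)=x-x\log x+\log x.
\]
This $H$ is strictly concave, and the tails are negligible as before. Its critical point is $x=1/\Omega$, where $H''=-\Omega(1+\Omega)$ and $H'''=\Omega^2(1+2\Omega)$. With $F(x)=x(1-e^{-p/x})$,
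\[
E[A_k\mid M=nx]=nx\Big(1-\Big(1-\frac1{nx}\Big)^{np}\Big)=nF(x)+\frac p{2x}e^{-p/x}+\cdots,
\]
an expansion in powers of $1/n$ with smooth coefficients. At $x=1/\Omega$ we have $F=u_0$, $F'=1-(1+\rho)e^{-\rho}$ and $F''=-\Omega\rho^2e^{-\rho}$. The coefficient of $F'$ in the bracket of~\eqref{eq:mean} is $-(2+\Omega)/(2(1+\Omega)^2)$. The Stirling corrections change the mean of $F$ only at order $n^{-2}$. So Lemma~\ref{lem:laplace} yields
\begin{equation}\label{eq:EA}
E[A_k]-1=nu_0(p)+u_1(p)+u_2(p)/n+O(n^{-2}),
\end{equation}
with $u_2$ smooth, uniformly on compact subsets of $(0,1)$.

The leading term is valid over a wider range. We have $M/n\to1/\Omega$ in probability and $E[A_k]=\sum_{i=0}^{k-1}E[(1-1/M)^i]$. Hence $E[A_k]=(1+o(1))\,nu_0(p)$ uniformly for $1\le k<n$. By~\eqref{eq:both} and~\eqref{eq:norm},
\begin{equation}\label{eq:cdasym}
d_w(n,k)=(1+o(1))\,2^{1-n/2}\sqrt n\;e^{\Lambda(p)}
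\end{equation}
uniformly for $n^{1/4}\le k<n$. Now
\[
\Lambda'(p)=\frac{\Omega}{2(1-p)(e^{\rho}-1)}\Big[2(1-p)-\frac{e^\rho-1}\rho\Big].
\]
The bracket has negative derivative and changes sign on $(0,1)$. So $\theta_C$ exists, is the unique maximizer of $\Lambda$, and has $\Lambda''(\theta_C)<0$.

For large $n$, \eqref{eq:crude} and~\eqref{eq:cdasym} exclude $k_C<n^{1/4}$. Then~\eqref{eq:cdasym} forces $k_C/n\to\theta_C$. Near $\theta_C$, equations~\eqref{eq:norm} and~\eqref{eq:EA} show that $L_n=-\log d_w(n,\cdot)$ satisfies Lemma~\ref{lem:locate} with $F_0=-\Lambda$ and $F_1=-u_1/u_0$. \qed
\end{proof}

\section{Traveling Salesman Polytope: $\TSP(n)$}\label{sec:tsp}

A comb consists of a handle $H\subset[n]$ and disjoint teeth $T_1,\dots,T_t$, where $t=2m+1\ge3$. Tooth $i$ has a {\em base} $T_i\cap H$ of size $b_i\ge1$ and a {\em tip} $T_i\setminus H$ of size $t_i\ge1$. Vertices in no tooth are {\em free}; there are $h$ of them in $H$ and $o$ outside. Let $x(\delta(S))$ be the total weight of the edges with exactly one end in $S$. Given the degree equations, the comb inequality~\cite{GP} reads
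\begin{equation}\label{eq:comb}
x(\delta(H))+\sum_{i=1}^tx(\delta(T_i))\ge3t+1.
\end{equation}

\begin{theorem}\label{th:comb}
Let $N_0=(2m-1)!\;m^{\overline h}\,m^{\overline o}\prod_ib_i!\,t_i!$. Then EPR of~\eqref{eq:comb} is
\[
\frac{2N_0}{(n-1)!}\Big[\frac{t(m+2)}m(m+h)(m+o)+(m+h)\sum_i(b_i-1)+(m+o)\sum_i(t_i-1)\Big].
\]
\end{theorem}

Call a path a {\em rung} if exactly one of its ends is in $H$. Call it {\em inner} if both ends are in $H$, and {\em outer} if neither is. A single vertex is a path with one possible direction.

\begin{lemma}\label{lem:link}
Partition $[n]$ into $2j\ge2$ rungs, $u$ directed inner paths and $v$ directed outer paths. Orient tours so that one designated rung is traversed starting from its end in $H$. There are $(2j-1)!\,j^{\overline u}j^{\overline v}$ ways to link the paths into a tour that respects their directions and uses no linking edge in $\delta(H)$.
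\end{lemma}

\begin{proof}
The other rungs can follow the designated one in $(2j-1)!$ orders, and their directions must alternate. This leaves $j$ gaps inside $H$ and $j$ outside. There are $j^{\overline u}$ ways to arrange $u$ distinct objects in $j$ ordered lists, and similarly for $v$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:comb}]
Suppose a tour meets $T_i$ in $\mu_i$ paths, which contain $\nu_i$ edges between base and tip. Let $\eta$ count the tour edges in $\delta(H)$ that are not contained in a tooth. The left side of~\eqref{eq:comb} equals $\eta+\sum_i(2\mu_i+\nu_i)$.

If $\mu_i=1$ then $\nu_i\ge1$. So $2\mu_i+\nu_i\ge3$, with equality only for type $(\mu_i,\nu_i)=(1,1)$. A tooth of that type is a rung, and can be formed in $b_i!\,t_i!$ ways. A tour is thus tight in exactly two situations:
\begin{itemize}
\item $\eta=0$, one tooth has type $(2,0)$ or $(1,2)$, and the rest have type $(1,1)$;
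\item $\eta=1$, and every tooth has type $(1,1)$.
\end{itemize}

A tooth of type $(2,0)$ is an inner path on its base and an outer path on its tip, with $b_i!\,t_i!$ directed choices. A tooth of type $(1,2)$ is either an inner path base--tip--base, with $(b_i-1)\,b_i!\,t_i!$ directed choices, or an outer path tip--base--tip, with $(t_i-1)\,b_i!\,t_i!$.

If $\eta=1$, each end of the extra edge is a free vertex or an end of a tooth path. Joining two free vertices makes a new rung. Joining a tooth to a free vertex makes an inner or outer path, which has two directions. Joining the base end of one tooth to the tip end of another merges two rungs into one.

The table lists these disjoint cases. The choices omit the common factor $\prod_ib_i!\,t_i!$. The last column comes from Lemma~\ref{lem:link}, using $(m+1)^{\overline{h-1}}=m^{\overline h}/m$ in the fourth row, which is empty if $ho=0$.
\begin{center}
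\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Case&Choices&Rungs&Inner&Outer&Tours$/N_0$\\\hline
type $(2,0)$&$t$&$2m$&$h+1$&$o+1$&$t(m+h)(m+o)$\\
base--tip--base&$\sum(b_i-1)$&$2m$&$h+1$&$o$&$(m+h)\sum(b_i-1)$\\
tip--base--tip&$\sum(t_i-1)$&$2m$&$h$&$o+1$&$(m+o)\sum(t_i-1)$\\\hline
free to free&$ho$&$2m+2$&$h-1$&$o-1$&$2tho/m$\\
base to free&$2to$&$2m$&$h$&$o$&$2to$\\
tip to free&$2th$&$2m$&$h$&$o$&$2th$\\
base to tip&$t(t-1)$&$2m$&$h$&$o$&$2tm$\\\hline
\end{tabular}
\end{center}
Conversely, linking edges avoid $\delta(H)$, so they cannot join the two paths of a tooth of type $(2,0)$. Every tour counted therefore has the stated type. The last four entries sum to $2t(m+h)(m+o)/m$. Add the first three, multiply by $N_0$, and divide by the total of $(n-1)!/2$ tours. \qed
\end{proof}

\section{Validation}\label{sec:val}

The following checks play no part in the proofs.

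For $n=4$ there are 16 ordinary trees, 12 trees with edge sizes 2 and 3, and one tree with a single edge. Direct counting gives $8+8+1=17$ tight trees for $k=2$ and $9+9+1=19$ for $k=3$. Formula~\eqref{eq:f} gives $(22+12)/2=17$ and $57/3=19$.

For the comb of $\TSP(6)$, the tight tours are the three Hamiltonian cycles of the triangular prism and six tours using all three tooth edges. Theorem~\ref{th:comb} also gives 9.

Table~\ref{tab:val} compares Theorem~\ref{th:weak} with the weakest sizes computed in~\cite[Section~4.1]{Warme}. Both estimates round to the correct value at $n=100$ and $n=1000$.

\begin{table}[ht]\centering
\caption{Computed and asymptotic positions of the weakest subtour}\label{tab:val}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|r|rr|rr|}\hline
$n$&$k_E$&$\theta_En+\beta_E$&$k_C$&$\theta_Cn+\beta_C$\\\hline
10&4&4.50&5&5.54\\
100&35&35.17&45&44.53\\
1000&342&341.87&434&434.43\\\hline
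\end{tabular}
\end{table}

\section{Future Research}\label{sec:fut}

\subsection{Rankings by Centroid Distance}
Theorems~\ref{th:rank} and~\ref{th:convex} concern EPR, whereas our ranking information for CD is asymptotic. Is weak CD unimodal in $k$ for every $n$? We have also not treated the distance from the centroid to the subtour facet itself, as opposed to its hyperplane.

\subsection{Explicit Error Terms}
The constants in the $O(1/n)$ terms of Theorem~\ref{th:weak} have not been estimated. For any particular $n$, Theorem~\ref{th:convex} allows $k_E$ to be found exactly by bisection, with $O(\log n)$ evaluations of~\eqref{eq:f}.

\section{Conclusion}\label{sec:con}

Both indicators for subtours are governed by one statistic, the number of blocks of a random partition met by a $k$-set. This description proves the EPR rankings that Warme observed, and shows that the advantage of large subtours does not depend on which edge sizes are allowed. It also gives a precise rule for strengthening a subtour of $\STHGP(n)$, as measured by EPR: deleting vertices helps below the weakest size, which is about $0.341n$, and adding vertices helps above it.

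\end{document}
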